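# The Critical Tree Size for Competitive Nonlinear Prediction Under Gaussian and Other Additive Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—A deterministic signal of length $n$ and amplitude at most $b$ is predicted from past samples corrupted by i.i.d. additive noise. The competitor is the best piecewise affine predictor on a tree with $K$ leaves, axis-parallel splits and a window of $r$ samples. It is chosen with knowledge of the clean signal, but not of the noise realization. Known guarantees for such trees need $K<n$. We determine the true limit when $\ln n\ll r=n^{o(1)}$. The noise has a density of bounded variation, and is either bounded or satisfies a regularity condition met by the Gaussian, Laplace and logistic laws. For $K=n^\gamma$, the minimax regret per sample tends to zero if $\gamma<1/\eta$, and to its largest possible value $b^2$ if $\gamma>1/\eta$. Here $\eta$ is the largest fraction of the entropy of a leaf that can be information about the signal. Bounded noise has $\eta=1$. Regular noise has $\eta<1$, so one can compete with models that have polynomially more regions than there are samples. For Gaussian noise of variance $\sigma^2$ we give a formula for $\eta$ and show that $1/\eta\sim\sigma^2/b^2$ as $b/\sigma\to0$. One randomized predictor attains the limit without knowing $K$, $r$ or the noise law. It is not computationally efficient.**

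***Index Terms*—Nonlinear prediction, context-tree, competitive prediction, additive noise, minimax regret, strong converse.**

## I. Introduction

We study the sequential prediction of an arbitrary signal $x[1],\dots,x[n]$, $|x[t]|\le b$, that is seen only through $Y[t]=x[t]+N[t]$. Throughout, the noise is i.i.d. with zero mean, finite variance $\sigma^2$ and a density $g$ of bounded variation. The prediction $\hat X[t]$ may be randomized and depends on $Y[1],\dots,Y[t-1]$. Its loss is measured against the clean signal, which is never revealed:

$$\mathcal L(\hat X)=\frac1n\sum_{t=1}^n E(x[t]-\hat X[t])^2 .$$

Since nothing else is assumed about the signal, performance is judged against a competition class. Let $\boldsymbol Y[t]=(Y[t-1],\dots,Y[t-r])$, with $Y[t]=0$ for $t\le0$. A *tree* partitions $\mathbb R^r$ by successive comparisons "$y_j>\theta$". Every node has its own lag and threshold, and a lag may be tested repeatedly. Let $\mathcal T(r,K)$ be the class of functions that are affine on each leaf of some tree with at most $K$ leaves. We clip them to $[-b,b]$, which can only lower their loss. Write $\mathcal L(f)$ for the loss of $f(\boldsymbol Y[t])$. The minimax regret is

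$$R_n(r,K)=\inf_{\hat X}\ \sup_x\Big[\mathcal L(\hat X)-\inf_{f\in\mathcal T(r,K)}\mathcal L(f)\Big].\tag{1}$$

Thus the tree, its boundaries and its affine models are all tuned to the clean signal in hindsight.

Yilmaz and Kozat [1] studied this problem for bounded noise and the prunings of one fixed tree, building on [2], [3]. Their bound is of order $\sqrt{K/n}$, plus a term for learning the affine models. Prediction of noisy individual binary sequences goes back to [4]. For clean binary sequences, Ziv and Merhav [5] proved that context-tree predictors can be matched uniformly if and only if the number of contexts is $o(n)$. Smoothed online learning [6], [7] uses noise to make free boundaries learnable, but its bounds depend on the VC dimension, which here is at least of order $K$. None of these guarantees survives once $K>n$.

We show that the critical number of regions is $n^{1/\eta}$, for the noise laws and windows specified in Corollary 1. The constant $\eta$ depends only on $b$ and the noise. For Gaussian noise at any signal-to-noise ratio, the critical number is superlinear. The reason is not that large trees can be replaced by small ones. On some signals every tree with $n$ leaves is useless, while our predictor is almost perfect.

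It is known that noise can limit what an unrestricted competitor achieves. Examples occur in window denoising [8], [9], in compound decision problems [10] and in neural networks [11]. Superlinear table sizes also appear in near-neighbor search [12]. We know of no earlier determination of the critical tree size under noise.

Our predictor mixes over short hypothetical *clean* training sets instead of over trees. The device of enumerating small synthetic samples is borrowed from [13]. The main work is a strong converse: a tree with $K$ leaves can almost never identify one of many more than $K^\eta$ noisy patterns. Repeated tests are the obstacle, since a later test sees a truncated noise law. We handle them with a concave potential, in the spirit of [14], and a change of measure, in the spirit of [15], [16].

Section II gives the algorithm, the results and the proof of the threshold. Section III evaluates $\eta$ and concludes. Logarithms are natural, $h$ is the binary entropy, and $d(\cdot\|\cdot)$ is the binary relative entropy.

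## II. Algorithm Description and Results

Let $\boldsymbol X$ be a finitely supported random vector in $[-b,b]^r$. Let $V$ be the leaf of a tree that contains $\boldsymbol X+\boldsymbol N$, where $\boldsymbol N$ is an independent noise vector. Define

$$\eta=\sup\frac{I(\boldsymbol X;V)}{H(V)},\tag{2}$$

where the supremum is over all $r$, all $\boldsymbol X$ and all trees with $H(V)>0$. Some threshold distinguishes the laws of $b+N$ and $-b+N$, so $0<\eta\le1$.

For an interval $A$ of positive length, let $P_x^A$ be the law of $x+N$ conditioned to lie in $A$. We call the noise *regular* if $g>0$ and, for every $\epsilon\in(0,1)$, there is a constant $C_\epsilon$ such that

$$P_x^A(B)\le C_\epsilon\,P_{x'}^A(B)^{1-\epsilon}\tag{3}$$

for all such $A$, all Borel sets $B$ and all $x,x'\in[-b,b]$. This holds whenever $g(y+x)/g(y)$ is bounded over $y\in\mathbb R$ and $|x|\le2b$, as it is for Laplace, logistic and Student noise. Theorem 3 shows that it also holds for Gaussian noise.

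The predictor is given in Fig. 1. Its only inputs are $n$ and $b$.

> **% Initialize.** For each triple $\tau=(M,r,k)\in\{1,\dots,n\}^3$, set $J=\lceil\sqrt{Mr}\rceil$. A *sketch* consists of:
>
> - $M$ pairs $(a_i,\boldsymbol u_i)\in\mathbb R\times\mathbb R^r$ with entries in $\{jb/n: j\in\mathbb Z,\ |j|\le n\}$;
> - a histogram density on $[-J,J]$, with bins of width $1/J$ and masses that are multiples of $J^{-3}$.
>
> Let $\mathcal E_\tau$ be the set of sketches. For each $e\in\mathcal E_\tau$, fix $f_e\in\mathcal T(r,2^k)$ that minimizes $\frac1M\sum_iE(a_i-f(\boldsymbol u_i+\boldsymbol N'))^2$ to within $1/n$. Here $\boldsymbol N'$ has i.i.d. entries drawn from the histogram.
>
> Let $p$ be uniform on the triples and $p_\tau$ uniform on $\mathcal E_\tau$.
>
> **% Predict.** At time $t$, draw $\tau\sim p$ and $e\sim p_\tau$. Output $\hat X[t]=f_e(\boldsymbol Y[t])$.
>
> **% Update.** For all $e$ and $\tau$, set $\ell(e)=(Y[t]-f_e(\boldsymbol Y[t]))^2$ and $\ell(\tau)=\sum_ep_\tau(e)\ell(e)$. Multiply $p_\tau(e)$ by $\exp(-\ell(e)\sqrt{\ln|\mathcal E_\tau|/n})$ and $p(\tau)$ by $\exp(-\ell(\tau)\sqrt{3\ln n/n})$. Renormalize.

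Fig. 1. Randomized prediction by mixing over sketches of the clean signal.

Call $\kappa$ *admissible* if $\kappa=1$, or if the noise is regular and $\eta<\kappa<1$.

*Theorem 1:* For every admissible $\kappa$ there are $C,c>0$, depending only on $b$, $g$ and $\kappa$, such that the predictor of Fig. 1 satisfies

$$\mathcal L(\hat X)-\inf_{f\in\mathcal T(r,K)}\mathcal L(f)\le C\left(\frac{r^2K^\kappa\ln^2n}{n}\right)^{c}\tag{4}$$

for all $n\ge3$, all $r,K\ge1$ and every signal bounded by $b$.

*Theorem 2:* If $\gamma>1/\eta$ and $r_n/\ln n\to\infty$, then $R_n(r_n,n^\gamma)\to b^2$. Regularity is not needed here.

*Theorem 3:* Bounded noise has $\eta=1$, and regular noise has $\eta<1$. Gaussian noise is regular, and for it

$$\eta=\sup_{\theta\in\mathbb R,\ 0<a<1}\left[1-\frac{a\,h(q)+(1-a)h(p)}{h(aq+(1-a)p)}\right],\tag{5}$$

where $p=G(\theta-b/\sigma)$, $q=G(\theta+b/\sigma)$, and $G$ is the standard normal distribution function. In this case $\eta\sim b^2/\sigma^2$ as $b/\sigma\to0$.

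The three theorems immediately give the threshold.

*Corollary 1:* Let the noise be regular or bounded, and let $r_n/\ln n\to\infty$ and $r_n=n^{o(1)}$. Then

$$\lim_{n\to\infty}R_n(r_n,n^\gamma)=\begin{cases}0,&0<\gamma<1/\eta,\\ b^2,&\gamma>1/\eta.\end{cases}$$

Below the threshold, every increase of the exponent gives a much stronger competitor.

*Corollary 2:* Under the same assumptions, let $0<\gamma_1<\gamma_2<1/\eta$ and $\epsilon>0$. For all large $n$ there is a signal on which every $f\in\mathcal T(r_n,n^{\gamma_1})$ has loss at least $b^2-\epsilon$, while some $f\in\mathcal T(r_n,n^{\gamma_2})$ and the predictor of Fig. 1 have loss at most $\epsilon$.

*Remark 1:* In (1), as in the bounds (2) and (4) of [1], the competitor is held fixed when the expectation is taken. This is essential. A tree with $n$ leaves that could also be fitted to the noise realization would have zero loss.

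*Remark 2:* The exponent $c$ is not optimized, and for small $K$ the bounds that charge for each leaf are better. The number of sketches is exponential. The results concern what can be learned, not how quickly it can be computed.

We first construct trees that identify many noisy patterns. This is a random coding argument with overlapping codewords.

*Lemma 1:* Let $0<\kappa<\eta$. There are $r_0$ and a finitely supported law on $[-b,b]^{r_0}$ with the following property. Draw $\boldsymbol X_1,\boldsymbol X_2,\dots$ independently from it. For every large $M$ there are $m=O(\ln M)$, a tree with at most $M^{1/\kappa}$ leaves, and leaf labels depending on the $\boldsymbol X_j$, such that the noisy version of $(\boldsymbol X_{i+1},\dots,\boldsymbol X_{i+m})$ receives label $i$ with probability $1-o(1)$, uniformly in $0\le i<M$.

*Proof:* Choose a law and a tree in (2) whose information $I$ and entropy $H$ satisfy $I/H>\kappa$. Choose $\epsilon\in(0,I/2)$ with $(H+\epsilon)/(I-2\epsilon)<1/\kappa$, and put $m=\lceil\ln M/(I-2\epsilon)\rceil$.

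Call a string of leaves $v_1,\dots,v_m$ typical if $\prod_jP(v_j)\ge e^{-m(H+\epsilon)}$. Apply the small tree to the $m$ blocks in turn, and stop as soon as the leaves seen are not a prefix of a typical string. The resulting tree has $O(me^{m(H+\epsilon)})$ leaves, which is at most $M^{1/\kappa}$ for large $M$. Label a typical string by any $i'<M$ for which

$$\prod_{j=1}^m\frac{P(v_j\mid\boldsymbol X_{i'+j})}{P(v_j)}\ge e^{m(I-\epsilon)} .$$

Label the remaining leaves arbitrarily.

By the law of large numbers, with probability $1-o(1)$ the observed string is typical and the true index $i$ qualifies. For $i'\ne i$, the product evaluated at the observed string has mean one. To see this for $i'>i$, integrate out $\boldsymbol X_{i'+m},\boldsymbol X_{i'+m-1},\dots$ in that order. Each is independent of all the variables that remain. For $i'<i$, use the opposite order. By Markov's inequality, some wrong index qualifies with probability at most $Me^{-m(I-\epsilon)}\le e^{-m\epsilon}$. □

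*Proof of Theorem 2:* Predicting zero shows that $R_n\le b^2$. For the lower bound, apply Lemma 1 with $1/\gamma<\kappa<\eta$ and $M=n$. Fix $F>2(r_0+1)$ and build a random signal from frames of length $F$. Frame $i$ consists of $\boldsymbol X_i$, then one sample $b$, then $F-r_0-1$ independent uniform *data samples* $\pm b$. A data sample is independent of all earlier observations. Hence every sequential predictor has mean loss at least $b^2(1-(r_0+1)/F)-o(1)$.

We now build a competitor. Fix $\theta$ with $P(b+N>\theta)>P(-b+N>\theta)$, and consider the $F$ probabilities $P(Y[t]>\theta)$ along a frame. The positions at which this probability differs from that of a data sample form a nonempty subset of the first $r_0+1<F/2$ positions. So the cyclic shifts of this vector are distinct. By the law of large numbers, for a large constant $k$, comparing the last $kF$ samples with $\theta$ determines $t\bmod F$ with error probability at most $1/F$.

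The tree makes these comparisons first. It then applies Lemma 1 to the blocks $\boldsymbol X_i$ of the last $m$ complete frames. This identifies $t$, and the leaf outputs the signal value at the identified time. The tree has at most $2^{kF}n^{1/\kappa}\le n^\gamma$ leaves and uses $O(\ln n)$ lags. Its mean loss is at most $4b^2/F+o(1)$. Averaging over the signal gives $\liminf R_n\ge b^2(1-(r_0+5)/F)$. Let $F\to\infty$. □

We turn to the strong converse. Through Lemma 3, the noise is regular. We need two consequences of (3).

First, take $\epsilon=1/2$ and $B=\{dP_x^A/dP_0^A>z\}$. Since $P_0^A(B)\le1/z$, we get $P_x^A(B)\le C_{1/2}z^{-1/2}$. Therefore

$$D(P_x^A\|P_0^A)\le C_0:=2C_{1/2}.\tag{6}$$

Second, let $Z$ be a finite-valued variable that determines $X\in[-b,b]$. Put $W=P_X^A(B)$ and $\mu=EW$, and suppose $0<\mu\le1/2$. By (3), $W\le C_\epsilon\mu^{1-\epsilon}$. Let $\tilde S$ be any bit, and put

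$$\tilde W=P(\tilde S=1\mid Z),\qquad\tilde\mu=E\tilde W,\qquad D=E\,d(\tilde W\|W).$$

We have $I(Z;\tilde S)\le E\,d(\tilde W\|\mu)=D+E[\tilde W\ln\frac W\mu+(1-\tilde W)\ln\frac{1-W}{1-\mu}]$. Hence

$$I(Z;\tilde S)\le D+2\mu+\tilde\mu\big(\ln C_\epsilon+\epsilon\ln(1/\mu)\big).\tag{7}$$

Next we measure what can still be gained from a sample that is already known to lie in $A$. Let $X$ have a finitely supported law $\pi$, and let $Y\sim P_X^A$. A *dialogue* is a finite sequence of moves $U_1,S_1,\dots,U_k,S_k$ of two kinds:

- A *hint* $U_i$ is finite-valued. It is drawn from a kernel that depends only on $X$ and the earlier moves.
- An *answer* is $S_i=1\{Y>\theta_i\}$, where $\theta_i\in[-\infty,\infty]$ is a function of $T_i=(U_1,S_1,\dots,U_i)$.

Hints stand for what a tree learns about this sample from other samples. Given $X$ and $T_i$, the law of $Y$ is $P_X^{A_i}$, where $A_i$ is the interval left by the earlier answers. Define

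$$\Phi(A,\pi)=\sup_{\text{dialogues}}\ \sum_i\big[I(X;S_i\mid T_i)-\eta H(S_i\mid T_i)\big].$$

We write $\pi_U$ for the conditional law of $X$ given a variable $U$.

*Lemma 2:* The following hold.

(a) $0\le\Phi\le C_0$.

(b) For finite-valued $U$, $\ E\Phi(A,\pi_U)\le\Phi(A,\pi)\le E\Phi(A,\pi_U)+I(X;U)$.

(c) If an answer $S$ leaves the subinterval $A_S$, then $I(X;S)-\eta H(S)+E\Phi(A_S,\pi_S)\le\Phi(A,\pi)$.

(d) $\Phi(\mathbb R,\pi)=0$.

*Proof:* (a) The empty dialogue gives zero. The term $I(X;S_i\mid T_i)$ is at most the mean relative entropy between the laws of $S_i$ under $P_X^{A_i}$ and $P_0^{A_i}$. By the chain rule, this equals $ED(P_X^{A_i}\|P_0^{A_i})-ED(P_X^{A_{i+1}}\|P_0^{A_{i+1}})$. Sum over $i$ and use (6).

(b), (c) For the first inequality of (b), and for (c), begin with the move $U$ or $S$ and continue almost optimally. For the second inequality of (b), take any dialogue and draw $U$ from $X$ independently of it. The $i$th term equals $(1-\eta)H(S_i\mid T_i)-H(S_i\mid X,T_i)$. Conditioning on $U$ lowers it by $(1-\eta)I(U;S_i\mid T_i)$. These decrements sum to at most $I(U;X)$.

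(d) We simulate a dialogue by a tree. Draw in advance, given $X$, the hint for every possible history. Let $Z$ consist of $X$ and this table. Put

$$I_S=\sum_iI(X;S_i\mid T_i),\quad H_S=\sum_iH(S_i\mid T_i),\quad H_U=\sum_iH(U_i\mid\text{earlier moves}).$$

Hints are functions of $Z$ and the history, so the full transcript $T$ satisfies $I(Z;T)=I_S+H_U$.

Run $\nu$ independent copies in step, and fix $\epsilon>0$ and $0<\kappa<\eta$. For a move of conditional entropy $H$ and each joint history, list the joint outcomes of conditional probability at least $e^{-\nu(H+\epsilon)}$. There are at most $e^{\nu(H+\epsilon)}$ of them. With probability $1-o(1)$ as $\nu\to\infty$, all actual outcomes are listed.

Form a signal vector $\boldsymbol X$ as follows. Its first $\nu$ entries are the copies of $X$. Then it has one block for each hint move and each joint history. That block holds the codeword, from Lemma 1, of the list position of the joint hint prescribed by $Z^\nu$. It holds a fixed codeword if that hint is not listed.

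At an answer move, the tree makes the $\nu$ comparisons, and stops if they leave the list. At a hint move, it decodes the block that belongs to its current history. Its number of leaves satisfies

$$\ln K\le\nu\big(H_S+H_U/\kappa+O(\epsilon)\big)+o(\nu).$$

The true transcripts are independent of the codebooks and of the noise in the blocks. So the codebooks can be fixed in such a way that the leaf $V$ recovers $T^\nu$ with probability $1-o(1)$. By Fano's inequality,

$$I(\boldsymbol X;V)=I(Z^\nu;V)\ge\nu(I_S+H_U)-o(\nu).$$

By (2), the left side is at most $\eta\ln K$. Letting $\nu\to\infty$, $\epsilon\to0$ and $\kappa\uparrow\eta$ gives $I_S\le\eta H_S$. □

We need a version of (c) that survives a change in the law of the answer. Very unbalanced splits prevent us from using $\Phi$ itself. For a constant $L>0$, define

$$\Psi(A,\pi)=\inf_{A'\supseteq A}\Big\{\Phi(A',\pi)+L\,E_\pi\ln\frac1{P_X^{A'}(A)}\Big\},$$

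where $A'$ ranges over intervals. Then $0\le\Psi\le\Phi$. Also $\Psi$ is concave in $\pi$, being an infimum of concave functions. Conditional probabilities multiply along nested intervals, so for $A''\subseteq A$,

$$\Psi(A'',\pi)\le\Psi(A,\pi)+L\,E_\pi\ln\frac1{P_X^{A}(A'')}.\tag{8}$$

*Lemma 3:* Let $\eta<\kappa<1$. There are $L$ and $\lambda$ with the following property. Let a threshold divide $A$ into intervals $A_0,A_1$ of positive length. Let a finite-valued $Z$ determine $X\sim\pi$, and put $W=P_X^A(A_1)$. Then every bit $\tilde S$, with $D$ as in (7), satisfies

$$I(Z;\tilde S)-\kappa H(\tilde S)+E\Psi(A_{\tilde S},\pi_{\tilde S})-\Psi(A,\pi)\le\lambda D.\tag{9}$$

*Proof:* Fix $\eta<\kappa_0<\kappa_1<\kappa$.

*Step 1: $\Psi$ is close to $\Phi$.* Take $A'\supseteq A$ and $Y\sim P_X^{A'}$. Let $U=1\{Y\notin A\}$ and $z=P(U=1)$. Two answers isolate $A$, and their joint entropy is at most $h(z)+z$. So Lemma 2(a)–(c) give

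$$\Phi(A',\pi)\ge(1-z)\Phi(A,\pi_{U=0})-\eta(h(z)+z),$$
$$\Phi(A,\pi)\le(1-z)\Phi(A,\pi_{U=0})+C_0z+I(X;U).$$

If $z\le1/2$, bound $I(X;U)$ by (7) with $D=0$ and $\epsilon=\kappa_0-\eta$. Otherwise bound it by $2z$. This yields

$$\Phi(A,\pi)-\Phi(A',\pi)\le\kappa_0z\ln(1/z)+Cz,$$

with $C$ independent of $L$. The penalty in the definition of $\Psi$ is at least $Lz$. Maximizing over $z$, we obtain

$$\Phi-\Psi\le e^{(C-L)/\kappa_0}.\tag{10}$$

Put $\mu_0=e^{-L/\kappa_1}$. For large $L$, the right side of (10) is at most $\Delta:=\frac12(\kappa-\eta)h(\mu_0)$. Name the two intervals so that $\mu=EW\le1/2$.

*Step 2: the case $\mu\ge\mu_0$.* Let $S$ be a bit with $P(S=1\mid Z)=W$, coupled maximally to $\tilde S$ given $Z$. By Pinsker's inequality, $\delta=P(S\ne\tilde S)\le\sqrt{D/2}$. The entropies of $S$ and $\tilde S$ differ by at most $h(\delta)$, and so do their entropies given $Z$. By Lemma 2(a),(b),

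$$\begin{aligned}E\Phi(A_{\tilde S},\pi_{\tilde S})&\le E\Phi(A_{\tilde S},\pi_{S,\tilde S})+h(\delta)\\&\le E\Phi(A_S,\pi_{S,\tilde S})+C_0\delta+h(\delta)\\&\le E\Phi(A_S,\pi_S)+C_0\delta+h(\delta).\end{aligned}$$

Now use Lemma 2(c), $H(S)\ge h(\mu_0)$ and (10). The left side of (9) is at most $-\Delta+3h(\delta)+C_0\delta$. This is negative when $\delta$ is below some $\delta_0>0$. Otherwise it is bounded, while $D\ge2\delta_0^2$. So (9) holds for large $\lambda$.

*Step 3: the case $\mu<\mu_0$.* Put $\ell=\ln(1/\mu)>L/\kappa_1$. By convexity, $d(\tilde\mu\|\mu)\le D$, and hence $H(\tilde S)\ge\tilde\mu\ell-D$. Use $\Psi\le C_0$ on the event $\tilde S=1$. On the event $\tilde S=0$, use (8) and then the concavity and nonnegativity of $\Psi$. This gives

$$E\Psi(A_{\tilde S},\pi_{\tilde S})-\Psi(A,\pi)\le C_0\tilde\mu+L\,E\ln\frac1{1-W}.$$

Choose a small $\epsilon>0$ with $(\kappa-2\epsilon)(1-\epsilon)\ge(1+\epsilon)\kappa_1$. Since $W\le C_\epsilon\mu_0^{1-\epsilon}$, for large $L$ we have

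$$\ln C_\epsilon+C_0\le\epsilon\ell,\qquad 2\mu+L\,E\ln\frac1{1-W}\le(1+\epsilon)L\mu .$$

Together with (7), these bound the left side of (9) by

$$2D-(\kappa-2\epsilon)\ell\tilde\mu+(1+\epsilon)L\mu\le2D+(1+\epsilon)L\Big(\mu-\frac{\tilde\mu}{1-\epsilon}\Big).$$

The last term is positive only if $\tilde\mu<(1-\epsilon)\mu$. In that case $D\ge(\mu-\tilde\mu)^2/(2\mu)\ge\epsilon^2\mu/2$. So (9) again holds for large $\lambda$. □

For a leaf $v$, let $w_v(\boldsymbol u)=P(\boldsymbol u+\boldsymbol N\in v)$.

*Lemma 4:* For every admissible $\kappa$ there is $s\in(0,1/2]$ with the following property. Put $\alpha=1/(1-s)$. For every $r$, every tree with at most $K$ leaves, and all $\boldsymbol u_1,\dots,\boldsymbol u_M\in[-b,b]^r$,

$$\sum_v\Big(\sum_{i=1}^Mw_v(\boldsymbol u_i)^\alpha\Big)^{1/\alpha}\le M^{1-s}K^{\kappa s}.\tag{11}$$

In particular, the tree identifies a uniformly chosen $\boldsymbol u_i$ with probability at most $(K^\kappa/M)^s$.

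*Proof:* Let $Q$ be any joint law of a finitely supported $\boldsymbol X\in[-b,b]^r$ and a leaf $V$. Put $D_Q=E_Q\ln[Q(V\mid\boldsymbol X)/w_V(\boldsymbol X)]$. We claim that

$$I_Q(\boldsymbol X;V)\le\kappa H_Q(V)+\lambda D_Q.\tag{12}$$

For $\kappa=1$ this is trivial, with $\lambda=2$. Otherwise, delete the tests that have an outcome of Lebesgue measure zero. To a node with box $\prod_jA_j$ assign the potential $\sum_j\Psi(A_j,\pi_j)$, where $\pi_j$ is the law of $X_j$ under $Q$ given that the node is reached. The potential is nonnegative, and it vanishes at the root by Lemma 2(d).

At each internal node, apply Lemma 3 to the tested coordinate, with $Z=\boldsymbol X$ and with $\tilde S$ the branch taken under $Q$. Apply concavity to the other coordinates. Weight each node by its probability under $Q$ and sum. The potentials telescope. Since the noise coordinates are independent, $w_v$ is the product of the true branch probabilities along the path to $v$. The chain rules for information, entropy and relative entropy now give (12).

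Take $s=\min(1/2,1/\lambda)$. Let $\pi$ be the empirical law of the $\boldsymbol u_i$. Put $z_v=(E_\pi w_v^\alpha)^{1/\alpha}$ and $z=\sum_vz_v$. For $z_v>0$, define

$$Q(v)=z_v/z,\qquad Q(\boldsymbol u\mid v)=\pi(\boldsymbol u)\,w_v(\boldsymbol u)^\alpha/z_v^\alpha .$$

On the support of $Q$,

$$\ln z=\ln\frac{w_v(\boldsymbol u)}{Q(v)}-\frac1\alpha\ln\frac{Q(\boldsymbol u\mid v)}{\pi(\boldsymbol u)} .$$

The first logarithm on the right has mean $I_Q-D_Q$, and the second has mean at least $I_Q$. So (12) gives $\ln z\le sI_Q-D_Q\le s\kappa\ln K$. The left side of (11) equals $M^{1-s}z$. □

Lemma 4 concerns one tree. The next lemma treats all trees at once, by taking a union bound over single leaves.

*Lemma 5:* Let $\kappa$, $s$ and $\boldsymbol u_i$ be as in Lemma 4. Let $\ell_i:[-b,b]\to[0,1]$ be $(1/b)$-Lipschitz, and let $\zeta_i$ be independent uniform signs. Then, for an absolute constant $C$,

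$$E_\zeta\sup_{f\in\mathcal T(r,K)}\sum_{i=1}^M\zeta_i\,E\ell_i(f(\boldsymbol u_i+\boldsymbol N))\le CM^{1-s}\big(rK^\kappa\ln(2KM)\big)^s .$$

*Proof:* We use Haussler's theorem [17]: for any probability measure $P$, a class of $[0,1]$-valued functions of pseudo-dimension $k$ has an $\epsilon$-net in $L^1(P)$ of size at most $e(k+1)(2e/\epsilon)^k$. Boxes have dimension $2r$, and clipped affine functions have dimension at most $r+1$.

A box $B$ and a clipped affine function $a$ define a vector $\boldsymbol c\in\mathbb R^M$ by

$$c_i=E\big[1_B(\boldsymbol u_i+\boldsymbol N)\,\ell_i(a(\boldsymbol u_i+\boldsymbol N))\big].$$

Apply the theorem to the boxes and to the functions $(a+b)/(2b)$. Take $\epsilon=1/(3KM)$, and let $P$ be the average of the laws of the $\boldsymbol u_i+\boldsymbol N$. It follows that the vectors $\boldsymbol c$ have a $(1/K)$-net in the $\ell^1$ norm, containing zero, of size at most $e^\Lambda$, where $\Lambda=Cr\ln(2KM)$.

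Let $\Xi$ be the maximum of $\langle\boldsymbol\zeta,\boldsymbol c\rangle/\|\boldsymbol c\|_\alpha$ over the net, with $0/0=0$. Following [18], split each normalized vector at the level $\Lambda^{-1/\alpha}$. Its large entries have $\ell^1$ norm at most $\Lambda^s$. Its small entries have $\ell^2$ norm at most $\Lambda^{s-1/2}$. The maximal inequality for sub-Gaussian variables gives $E\Xi\le\Lambda^s+\sqrt{2\Lambda}\,\Lambda^{s-1/2}\le3\Lambda^s$.

For any $f$, the sum in the lemma is $\sum_v\langle\boldsymbol\zeta,\boldsymbol c_v\rangle$ over its leaves, and $0\le c_{v,i}\le w_v(\boldsymbol u_i)$. Replace each $\boldsymbol c_v$ by a net point and use (11). The sum is at most $\Xi(M^{1-s}K^{\kappa s}+1)+1$. Take expectations. □

*Proof of Theorem 1:* Put $\xi=r^2K^\kappa\ln^2n/n$. The regret is at most $4b^2$, so we may assume that $\xi<1$ and that $n$ is large. Choose

$$M=\lceil\xi^{-1/2}rK^\kappa\ln n\rceil,\qquad k=\max(1,\lceil\log_2K\rceil).$$

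Then $\tau=(M,r,k)$ is one of the triples in Fig. 1, and $\ln(2KM)=O(\ln n)$.

We first show that some sketch is good. Draw $M$ independent uniform times from $\{r+1,\dots,n\}$. Let $a_i$ be the clean sample at the $i$th time and $\boldsymbol u_i$ the clean window before it. Put

$$\mathcal L_M(f)=\frac1M\sum_iE(a_i-f(\boldsymbol u_i+\boldsymbol N))^2 .$$

Its mean over the drawn times is $\mathcal L(f)+O(r/n)$, uniformly in $f$. Apply symmetrization and Lemma 5 with $\ell_i(z)=(a_i-z)^2/(4b^2)$. The oscillation of $\mathcal L_M-\mathcal L$ over $\mathcal T(r,2^k)$ then has mean $O(\xi^{s/2})$. Fix times for which it is at most its mean.

Round the pairs to the grid. Since $g$ has bounded variation, this changes $\mathcal L_M$ by $O(r/n)$, uniformly in $f$. Next truncate $g$ to $[-J,J]$, average it over bins, and round the masses down, putting the remainder in one bin. Each operation costs $O(1/J)$ in $L^1$. So replacing $g$ by this histogram changes $\mathcal L_M$ by $O(r/J)=O(\xi^{1/4})$. We obtain a sketch $e\in\mathcal E_\tau$, independent of the observed noise, with

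$$\mathcal L(f_e)\le\inf_{f\in\mathcal T(r,K)}\mathcal L(f)+O(\xi^{s/2}).\tag{13}$$

The rest follows the weighting argument of [1]. At time $t$, all losses in Fig. 1 lie in an interval of length $\Delta_t=b^2+4b|Y[t]|$. By Hoeffding's lemma, exponential weighting of $m$ alternatives at rate $a$ has cumulative regret at most $(\ln m)/a+(a/8)\sum_t\Delta_t^2$. Here $E\Delta_t^2$ is bounded. Also, $E(Y[t]-Z)^2=E(x[t]-Z)^2+\sigma^2$ for every bounded $Z$ independent of $N[t]$.

Apply these facts at both levels of the algorithm. Since $\ln|\mathcal E_\tau|=O(Mr\ln n)$,

$$\mathcal L(\hat X)-\mathcal L(f_e)=O\big(\sqrt{Mr\ln n/n}\big)=O(\xi^{1/4}).$$

With (13), this proves (4) with $c=s/2$. □

*Proof of Corollary 2:* Choose an admissible $\kappa$ and a number $\beta$ with $\kappa\gamma_1<\beta<\eta\gamma_2$. Take the random signal from the proof of Theorem 2, with length $n'=\lceil n^\beta\rceil$, and repeat it periodically. The last incomplete period and the first $r=r_n$ times of each period form a vanishing fraction of all times. Let $\mathcal L_j$ be the least loss in $\mathcal T(r,n^{\gamma_j})$. Since $\gamma_2/\beta>1/\eta$, that proof gives $E\mathcal L_2\le4b^2/F+o(1)$.

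At a data time, the loss of $f$ is at least $b^2-2x[t]\,Ef(\boldsymbol Y[t])$. Split the data times in $(r,n']$ by their residue modulo $r+1$. Within a class, the signs are independent of all the windows of that class. Apply Lemma 5 to each class with $\ell_i(z)=(z+b)/(2b)$. The expected supremum over $\mathcal T(r,n^{\gamma_1})$ of the summed correlation is at most $n^{o(1)}(n')^{1-s}n^{\kappa\gamma_1s}=o(n')$. Hence $E\mathcal L_1\ge b^2(1-(r_0+1)/F)-o(1)$.

Both $b^2-\mathcal L_1$ and $\mathcal L_2$ are nonnegative. So for large $F$ and $n$, some signal makes their sum at most $\epsilon/2$. Theorem 1 gives the claim about Fig. 1. □

## III. Examples and Conclusion

We now evaluate $\eta$ for the three kinds of noise, which proves Theorem 3.

*Bounded noise.* Let $b_n$ be the essential supremum of $N$, and use the single threshold $b_n-b$. The input $-b$ never exceeds it, while the input $b$ exceeds it with some probability $q>0$. If $X=b$ with probability $a$ and $X=-b$ otherwise, the ratio in (2) is $1-a\,h(q)/h(aq)$. This tends to one as $a\to0$. So in the bounded-noise model of [1] the critical exponent is one, however large the noise is.

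*Regular noise.* By the chain rule, it suffices to bound $I(X;S)/H(S)$ away from one for a single answer $S$ on an arbitrary interval. Let $\mu\le1/2$ be the probability of the rarer outcome. By (7) with $D=0$, the ratio is at most $1/2$ when $\mu$ is below some fixed $\mu_1>0$. When $\mu\ge\mu_1$, (3) keeps both conditional outcome probabilities away from zero. Then $H(S\mid X)$ is bounded below by a positive constant, while $H(S)\le\ln2$. Hence $\eta<1$.

*Gaussian noise.* Scale so that $\sigma=1$. We show that truncation never makes a test more sensitive. This is a one-dimensional case of a comparison for strongly log-concave laws [19], and we give a direct proof.

Let $\phi=G'$ and $\Gamma=\phi\circ G^{-1}$. Then $\Gamma''=-1/\Gamma$, and $\Gamma$ vanishes at $0$ and $1$. For $A=(a_0,a_1)$ and $\theta\in A$, put

$$u_i=G(a_i-x),\qquad\Delta=u_1-u_0,\qquad F(x)=P_x^A((-\infty,\theta]).$$

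Differentiation gives $-F'(x)=B(F(x))$, where

$$B(z)=\frac{\Gamma(u_0+z\Delta)-(1-z)\Gamma(u_0)-z\Gamma(u_1)}{\Delta}\ge0 .$$

The point $u_0+z\Delta$ is a convex combination of $z$, with weight $\Delta$, and a point of $[0,1]$. So concavity gives $\Gamma(u_0+z\Delta)\ge\Delta\Gamma(z)$, and therefore $B''\ge\Gamma''$. Both functions vanish at $0$ and $1$, so $B\le\Gamma$. Thus $x\mapsto G^{-1}(F(x))$ is 1-Lipschitz.

The laws $P_x^A$ have monotone likelihood ratios, so half-lines are the most powerful tests between them. It follows that, for every Borel set $B$,

$$P_x^A(B)\le G\big(G^{-1}(P_{x'}^A(B))+2b\big).$$

Since $G(z+2b)/G(z)^{1-\epsilon}$ is bounded in $z$, the noise is regular.

The Lipschitz bound also shows that, at any node, the branch probability $W$ lies in an interval $[G(\theta'-b),G(\theta'+b)]$ for some $\theta'$. Moving $W$ to the endpoints while keeping its mean can only lower $Eh(W)$. So the ratio $I/H$ at every node is at most the right side of (5). By the chain rule, so is $\eta$. A single split with inputs $\pm b$ gives the reverse inequality.

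It remains to let $b\to0$. Put $m(z)=\phi(z)/G(z)$, which is decreasing. Since $m(z)=E[-N\mid N\le z]$, Jensen's inequality applied to $e^{-m(z)N}$ gives $m(z)^2\le2\ln(1/G(z))$.

Write the output probability in (5) as $G(z)$, so that $|z-\theta|\le b$. The two posteriors of the input are tilts of the prior. Their log-densities have ranges at most $2b\,m(z-2b)$ and $2b\,m(-z-2b)$. A tilt of range $\Lambda$ has relative entropy at most $\Lambda^2/8$. So the bracket in (5) is at most $b^2\rho(z,b)$, where

$$\rho(z,b)=\frac{G(z)\,m(z-2b)^2+G(-z)\,m(-z-2b)^2}{2h(G(z))}.$$

The function $\rho$ is continuous and satisfies $\rho(z,0)\le1$. By the Gaussian tail asymptotics, it tends to one as $|z|\to\infty$, uniformly in $0\le b\le1$. Hence $\limsup_{b\to0}\eta/b^2\le1$. Conversely, for fixed $\theta$ and $a=1/2$, Taylor expansion shows that the bracket equals $(1+o(1))\,b^2\rho(\theta,0)$. Letting $\theta\to\infty$ gives $\eta\sim b^2$. □

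The last step uses very unbalanced splits, as do the efficient one-bit quantizers of [20]. For orientation, a rough numerical evaluation of (5) at $b=\sigma$ gives $\eta\approx0.4$, that is, a critical size near $n^{2.5}$.

We have determined how large an axis-parallel tree can be before sequential competition with it fails, for regular or bounded noise and windows with $\ln n\ll r=n^{o(1)}$. The limit is set by the number of noisy patterns that the tree can tell apart, about $K^\eta$, and not by its number of parameters. We have not determined the threshold for windows of polynomial length, the exact rate of the regret below the threshold, or whether an efficient predictor can reach it.
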